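# Aggregate EV Flexibility Beyond the Charging Knee: Universality and a Tight Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A charging station can report the flexibility of its electric vehicles (EVs) as a box of aggregate power trajectories. Yan, Huang, Li, Fan, and Chen certify such a box by two feasible trajectories that are ordered only in aggregate. This paper determines how far that certificate extends to the linear constant-current constant-voltage model, in which the power limit tapers above an energy level called the knee. If no departure target lies above its knee, the certificate is exact. Otherwise the tracking error is at most half the demand of the EVs with such targets, and this constant is sharp. For every fixed rational taper slope, a station with a power limit, a single vehicle model, and targets arbitrarily close above the knee can have any rational polytope as its flexibility set, up to an affine embedding. For such stations, the value of the best deliverable box is strongly NP-hard to approximate within any factor below the ratio θ of the highest to the lowest price. Per-vehicle envelopes attain the factor θ, so this threshold is tight.

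## I. Introduction

Charging stations need a compact description of what their EVs can do. A convenient one is a box, which gives a power interval for each time slot. Yan et al. [1] base a two-stage method for energy management and carbon trading on this description. Their first stage selects a box of large price-weighted width, and their second stage dispatches freely inside it. Every trajectory in the box must therefore be divisible among the EVs.

There are several ways to ensure this. Chen et al. [2] require the upper schedule of each storage-like device to dominate its lower schedule. Robust optimization removes this restriction at a higher computational cost, for boxes [3] and ellipsoids [4]. Reference [1] makes a stronger assertion in its Proposition 1: two feasible aggregate trajectories suffice, with no ordering of individual schedules. For EVs with constant power limits, the aggregate set is a generalized polymatroid [5], a structure that has also been studied under network constraints [6]. The assertion of [1] can be deduced from this structure.

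However, a battery accepts less power as it fills. This constant-current constant-voltage (CC-CV) behavior is commonly represented by one additional linear constraint per slot [7], [8]. It is absent from the models in [1], [2], [5]. Hardness results for Minkowski sums of arbitrary polytopes [9] do not reveal its effect, since they do not concern these particular summands.

Universality is known for other flow problems. Linear programs reduce to two-commodity flows [10], flows with fixed splitting ratios [11], and three-way transportation problems [12]. We borrow the idea of simulating equations by fixed-ratio splitting. The difficulty here is that EVs cannot be wired together at will: each has one uninterrupted stay and interacts with every slot in it.

This paper makes two contributions.

1) *Exact Range of the Certificate.* The certificate of [1] remains exact under tapering if every departure target is at or below the knee. For arbitrary targets, we bound its error with the optimal constant 1/2.

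2) *Universality and Tight Inapproximability.* Once targets may exceed the knee, power-limited stations with one vehicle model realize every rational polytope. Unless P = NP, no efficient method then improves on the worst-case guarantee of per-vehicle envelopes. To our knowledge, neither result was previously known for an EV charging model. They are worst-case results: the common battery capacity grows with the instance, and the flexible energy is a small fraction of total demand.

## II. Flexibility Characterization: Offline Models

### A. Charging Model

The time slots are $1,\dots,T$. Slot length and charging efficiency are absorbed into the units. An EV has rated power $r$, capacity $E$, and knee $e^{\rm kn}\le E$. It stays for an interval of slots, arrives with energy $e^a$, and must leave with energy in $[e^d,\bar e]$, where $e^a\le e^d\le\bar e\le E$. We call $e^d$ its *target* and write
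$$L=e^d-e^a,\qquad U=\bar e-e^a,\qquad G=E-e^a .$$

A schedule $p$ vanishes outside the stay and satisfies
$$e_{t+1}=e_t+p_t,\qquad 0\le p_t\le r,\qquad L\le\sum_t p_t\le U, \tag{1}$$
$$(E-e^{\rm kn})\,p_t\le r\,(E-e_{t+1}). \tag{2}$$
Constraint (2) is the CC-CV taper. It is redundant when $e^{\rm kn}=E$, which gives the model of [1]. An equivalent form is
$$p_t\le\beta\Big(G-\sum_{s<t}p_s\Big),\qquad \beta=\frac{r}{r+E-e^{\rm kn}}. \tag{3}$$
We call $\beta$ the *slope* and the term in parentheses the *headroom*. The headroom at the knee is $(1-\beta)r/\beta$.

Let $K_v$ be the set of schedules of EV $v$. Reducing power increases later headroom, so
$$p\in K_v,\quad 0\le q\le p,\quad \sum_tq_t\ge L_v\quad\Longrightarrow\quad q\in K_v. \tag{4}$$
With a station power limit $\bar P\le\infty$, the aggregate flexibility set is
$$X=\Big\{x\in\sum_vK_v:\ x_t\le\bar P\ \ \forall t\Big\},$$
which we assume nonempty.

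### B. Box Selection Problems

Let $\pi_t>0$ be the unit value of flexibility, which in [1] combines electricity and carbon prices. Put $\theta=\max_t\pi_t/\min_t\pi_t$. A box $[\ell,u]$ is *deliverable* if it lies in $X$. It is *causally deliverable* if the EV powers in each slot $t$ can be chosen from $x_1,\dots,x_t$, with all charging tasks known. Causality is a real restriction in resource allocation [13].

We consider three problems:
$$
\begin{aligned}
\textbf{P1:}\quad &F^{\rm two}=\max\{\pi\cdot(u-\ell):\ \ell\le u,\ \ \ell,u\in X\},\\
\textbf{P2:}\quad &F^{\rm box}=\max\{\pi\cdot(u-\ell):\ \ell\le u,\ \ [\ell,u]\subseteq X\},\\
\textbf{P3:}\quad &F^{\rm env}=\max\Big\{\pi\cdot\sum_v(u_v-\ell_v):\ \ell_v\le u_v,\ \ \ell_v,u_v\in K_v,\ \ \sum_vu_{v,t}\le\bar P\Big\}.
\end{aligned}
$$
Problem **P1** is the finite-horizon, deterministic form of the first stage of [1]. Problem **P2** asks for the best box that can actually be delivered. Problem **P3** uses per-vehicle envelopes as in [2]. Both **P1** and **P3** are linear programs.

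## III. Validity of the Two-Trajectory Certificate

### A. Feasibility Analysis

The following statement extends [1, Prop. 1]. Its proof is in Appendix A.

**Proposition 1.** *Let $\ell,u\in X$ and $\ell\le x\le u$. Then*
$$\min_{y\in\sum_vK_v}\|x-y\|_1\ \le\ \frac12\sum_{v:\ e_v^d>e_v^{\rm kn}}L_v. \tag{5}$$
*In particular, if no target exceeds its knee, then $[\ell,u]\subseteq X$ and $F^{\rm box}=F^{\rm two}$. The constant $1/2$ cannot be reduced.*

Only the targets matter here. An EV may charge far above its knee, provided that it is not obliged to. The case study of [1] uses a target state of charge of 0.5 and a maximum of 0.9. Its offline certificate therefore survives any taper whose knee is at 0.5 or higher.

### B. Performance Analysis

For arbitrary targets, envelopes give the following guarantee, proved in Appendix B.

**Proposition 2.** *Every feasible solution of **P3** gives a causally deliverable box, and*
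$$F^{\rm two}/\theta\le F^{\rm env}\le F^{\rm box}\le F^{\rm two}. \tag{6}$$

Thus, ordering only the aggregate trajectories gains at most a factor $\theta$. Section V-B shows that this gain is attained without tapering. We next show that above the knee no efficient algorithm can guarantee any part of it, unless P = NP.

## IV. Limits for Targets Above the Knee

### A. Universality

Suppose that an EV with a fixed demand charges at its taper limit in one slot and finishes in a later slot. If it receives $f$ extra units beforehand, it takes $\beta f$ less in the taper slot and $(1-\beta)f$ less in the last slot. It therefore splits a deviation in a fixed ratio. This effect suffices to encode any polytope of the form
$$Z=\{z\in[-1,1]^n:\ Az+Bw\le q\ \text{ for some } w\in[-1,1]^m\}, \tag{7}$$
where $A,B,q$ are integral. Every rational polytope has this form after scaling. Below, $\mathbf 1_t$ is the unit vector of slot $t$.

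**Proposition 3.** *Fix a rational $\beta\in(0,1)$. Given a nonempty $Z$ as in (7) and a rational $\varepsilon>0$, one can construct a station with finite $\bar P$, distinct slots $h_0,\dots,h_n$, a vector $x^0$, and $\gamma>0$ such that*
$$X=\Big\{x^0+\gamma\sum_{k=1}^n z_k(\mathbf 1_{h_k}-\mathbf 1_{h_0}):\ z\in Z\Big\}. \tag{8}$$
*All EVs have rated power 1, slope $\beta$, a common capacity, and $L=U$. No target exceeds the knee by more than $\varepsilon$. The construction time is polynomial in the dimensions of (7), its largest absolute entry, and the encoding length of $\varepsilon$.*

The proof is in Appendix C. It assigns an auxiliary price to each slot and uses the station limit to force every EV onto a cheapest schedule. Each splitting EV can then vary its power at only three price levels, which provides the wiring.

### B. Tight Approximation Threshold

Our main lower bound matches Proposition 2. It is proved in Appendix D.

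**Proposition 4.** *Fix rationals $\beta\in(0,1)$, $\theta>1$, and $0<\varepsilon<\theta-1$. Consider stations with finite $\bar P$ and prices in $\{1,\theta\}$, whose EVs have slope $\beta$, a common rated power and capacity, and targets at most $\varepsilon$ above the knee. Given such a station and an optimal solution $(\ell,u)$ of **P1**, it is strongly NP-hard to distinguish between the following cases:*

*(a) the box $[\ell,u]$ is causally deliverable;*

*(b) $F^{\rm box}\le(1+\varepsilon)F^{\rm two}/\theta$.*

In case (a), $F^{\rm box}=F^{\rm two}$. Hence, unless P = NP, $\theta$ is the best approximation factor achievable for **P2** in polynomial time. The same holds for the best causally deliverable box.

It also follows that deciding whether a box with feasible endpoints is deliverable is coNP-complete. Membership holds because a corner outside $X$ can be verified by linear programming. This consequence holds even without a station limit, since deleting the limit does not affect a box that lies below it.

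## V. Case Studies

The examples in this section are exact and can be checked by hand.

### A. Sharpness of the Error Bound

Let $k\ge1$, $T=2k+1$, and $\bar P=\infty$. The first EV stays throughout and has
$$r=\tfrac12,\quad E=\bar e=1,\quad e^{\rm kn}=\tfrac12,\quad e^a=0,\quad L=1-2^{-k-1}.$$
Its slope is $1/2$. The second EV has no mandatory demand and a large battery. It can take any power in $[0,\frac12]$ in each of the first $k+1$ slots.

For $\ell$, the first EV charges $2^{-1},\dots,2^{-k-1}$ in the first $k+1$ slots, and the second EV is idle. For $u$, the first EV charges the same amounts in the last $k+1$ slots, and the second EV takes full power. Then $\ell\le u$. Let $x$ equal $u$ up to slot $k+1$ and vanish afterwards. This trajectory lies in the box, and $x_{k+1}=1$.

For any schedule of the first EV, put $S=\sum_{t\le k}p_t$. Constraint (3) gives $2p_{k+1}\le1-S$, so
$$p_{k+1}-\sum_{t>k+1}p_t\le 2p_{k+1}+S-L\le1-L .$$
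Every feasible aggregate $y$ therefore satisfies $y_{k+1}-\sum_{t>k+1}y_t\le\frac32-L$. Consequently,
$$\|x-y\|_1\ge L-\tfrac12 .$$
The error is at least $L/3$ with three slots, and its ratio to $L$ tends to $1/2$ as $k$ grows.

### B. Effect of Aggregate Ordering

Take two slots, no taper, and prices $(\theta,1)$. One EV needs exactly one unit in either slot. Another may take up to one unit in slot 2. The box from $(0,1)$ to $(1,1)$ is deliverable and has value $\theta$. An envelope gives the first EV zero width, so $F^{\rm env}=1$.

Aggregate ordering also requires a different proof from the one printed in [1], which interpolates each EV's two schedules with a slot-dependent weight. Let the second EV instead take up to two units in slot 1. Consider
$$\ell=(1,0)+(0,0),\qquad u=(0,1)+(2,0).$$
For $x=(2,0)$, that interpolation gives the first EV no energy. Proposition 1 shows that the conclusion of [1] is nevertheless correct.

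## VI. Conclusion

This paper has located the limit of the two-trajectory certificate under linear CC-CV charging. The findings are as follows.

1) With targets at or below the knee, one linear program finds the best deliverable box.

2) With higher targets, the certificate can err by nearly half the affected demand, but never by more.

3) With a station limit and targets just above the knee, flexibility sets can be arbitrary rational polytopes. The optimal polynomial-time approximation factor for the best box is then $\theta$, unless P = NP.

The optimal factor without a station limit, or with a bounded ratio of capacity to rated power, remains open.

## Appendix A. Proof of Proposition 1

Let $H_v(c)=\max_{p\in K_v}c\cdot p$. For $\|c\|_\infty\le1$, write $c=c^+-c^-$ for its positive and negative parts, and put
$$D_v=H_v(c^+)+H_v(-c^-)-H_v(c).$$
Since $\ell\le x\le u$,
$$c\cdot x\le c^+\cdot u-c^-\cdot\ell\le\sum_vH_v(c)+\sum_vD_v .$$
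By norm duality, the left side of (5) is the maximum of $c\cdot x-\sum_vH_v(c)$ over such $c$. It suffices to show that $D_v\le L_v/2$ always, and that $D_v\le0$ when $e_v^d\le e_v^{\rm kn}$.

Fix $v$ and drop its index. Let $p^+$ attain $H(c^+)$, and let $p^-$ attain $H(-c^-)\le0$. Let $q$ equal $p^+$ on $S=\{t:c_t>0\}$ and vanish elsewhere. Put $\mu=\sum_tq_t$.

**Case 1: $\mu\ge L$.** By (4), $q$ is feasible. Since $c\cdot q=H(c^+)$, we have $D\le0$.

**Case 2: $\mu<L$.** The schedule $p^-$ gives $H(c)\ge H(-c^-)$, so $D\le H(c^+)\le\mu$.

Alternatively, reduce $p^+$ outside $S$ until its total is $L$. The result is feasible by (4) and has value at least $H(c^+)-(L-\mu)$. Hence $D\le L-\mu$. The two bounds give $D\le L/2$.

Suppose in addition that $e^d\le e^{\rm kn}$. The coordinatewise maximum of $q$ and $p^-$ has total at least $L$. Some vector $p$ between $q$ and this maximum thus has total exactly $L$. It satisfies (1). It also satisfies (2), because its energy never exceeds $e^d\le e^{\rm kn}$. Moreover, $p\ge p^+$ on $S$ and $p\le p^-$ outside $S$. Therefore $c\cdot p\ge H(c^+)+H(-c^-)$, and $D\le0$.

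If the right side of (5) is zero, then $x\in\sum_vK_v$, and $x\le u$ gives $x\in X$. Sharpness was proved in Section V-A. ∎

## Appendix B. Proof of Proposition 2

Given a solution of **P3**, track $x_t$ by interpolating between $\ell_{v,t}$ and $u_{v,t}$ with the same weight for all EVs. This rule is causal. Each resulting schedule lies between $\ell_v$ and $u_v$, so it is feasible by (4). This proves $F^{\rm env}\le F^{\rm box}$, and $F^{\rm box}\le F^{\rm two}$ is immediate.

Let $\sum_vu_v\in X$ maximize total energy, and let $W$ be its total minus $\sum_vL_v$. Every feasible pair of **P1** has total width at most $W$, so $F^{\rm two}\le W\max_t\pi_t$. Scale each $u_v$ down to total $L_v$ to obtain $\ell_v$. This solution of **P3** has total width $W$, so $F^{\rm env}\ge W\min_t\pi_t$. ∎

## Appendix C. Proof of Proposition 3

We first encode $Z$ in a network and then implement the network with EVs.

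### 1) Splitter networks

Each node $i$ has a rational *level* $\lambda_i$. A *splitter* has three nodes, called lo, mi, and hi, with
$$\lambda_{\rm lo}<\lambda_{\rm hi},\qquad\lambda_{\rm mi}=\beta\lambda_{\rm lo}+(1-\beta)\lambda_{\rm hi}. \tag{C.1}$$
It carries a signed flow $f$ in a prescribed bounded interval. It injects $f$ at mi, $-\beta f$ at lo, and $-(1-\beta)f$ at hi. Let $N_i$ be the total injection at node $i$. These totals always sum to zero.

**Lemma 1.** *One can construct in polynomial time a splitter network with terminals $0,\dots,n$ of level zero, whose other nodes have distinct positive levels, with the following properties. Over all flows with $N_i=0$ at every nonterminal, the vectors $(N_0,\dots,N_n)$ form exactly the set $\{(-\sum_kz_k,\,z):z\in Z\}$. Each terminal $k\ge1$ belongs to exactly one splitter.*

Here, polynomial time has the meaning stated in Proposition 3.

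*Proof.* **Step 1: Equations.** For now, ignore levels and allow *wires*, which move a signed flow between two nodes. Call a node *closed* if its total injection must vanish, and *open* otherwise. Nodes are open unless we close them.

Add slack variables and one variable fixed to 1. Then (7) becomes a homogeneous integer system whose variables lie in subintervals of $[-R_0,R_0]$, with $R_0$ polynomially bounded.

For each variable $y$, take a chain of splitters on disjoint nodes. Join consecutive splitters alternately by a lo–lo wire and a hi–hi wire, and close the endpoints of these wires. Consecutive flows must then be opposite. Give the first splitter the interval of $y$. Give all other splitters and all wires the interval $[-R_0,R_0]$. The mi nodes of the chain receive $y,-y,y,-y,\dots$, and we make the chain long enough for the uses below.

Create a closed node for each equation. If $y$ has coefficient $\alpha$ in that equation, choose $|\alpha|$ unused mi nodes that receive $\operatorname{sgn}(\alpha)y$. Close them and wire them to the equation node. The admissible flows now correspond exactly to solutions of the system. For each $k$, designate an unused mi node that receives $-z_k$ as *output $k$*. It stays open.

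**Step 2: Levels.** Give the nodes of the $s$th splitter the levels $2s$, $2s+1-\beta$, and $2s+1$. Give the equation nodes further distinct even levels.

Replace each wire, with endpoints $i$ and $i'$, by two splitters. Their lo nodes are $i$ and $i'$. They share a new closed hi node, and their mi nodes are new and open. Give both the interval $[-R_0/\beta,R_0/\beta]$. Their flows must be opposite, so together they act on $i$ and $i'$ exactly as the wire did.

Choose an integer level for the new hi node above $\lambda_i$ and $\lambda_{i'}$. Then (C.1) determines the two mi levels. Each existing level excludes at most three choices, so all levels can be kept distinct and polynomially bounded.

**Step 3: Terminals.** Add a common constant to all levels so that $(1-\beta)\max_i\lambda_i<\min_i\lambda_i$. Make a second copy of the network, multiplying levels by $1-\beta$ and flow intervals by $-1/(1-\beta)$. Both operations preserve (C.1), and all levels remain distinct.

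For each open node $i$ of the first copy, add a splitter with hi node $i$. Its mi node is the copy of $i$. Its lo node is terminal $k$ if $i$ is output $k$, and terminal 0 otherwise. This satisfies (C.1). Give it an interval wide enough for every value arising below, and close all nonterminals.

Consider an admissible flow. Its restriction to the first copy encodes some $z\in Z$. If that restriction injects $\nu_i$ at a formerly open node $i$, the new splitter at $i$ must carry $\nu_i/(1-\beta)$. Terminal $k$ thus receives $\beta z_k/(1-\beta)$.

Conversely, take a flow $f$ in the first copy that encodes $z\in Z$. Use $-f/(1-\beta)$ in the second copy and $\nu_i/(1-\beta)$ in the new splitters. Every nonterminal is then balanced.

Finally, multiply all intervals by $(1-\beta)/\beta$. Then $N_k=z_k$ for $k\ge1$, and $N_0=-\sum_kz_k$ because injections sum to zero. ∎

### 2) Time slots

Let the network have $J$ splitters, and let $R\ge1$ bound the absolute values of all interval endpoints. Choose the reciprocal of an integer
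$$\gamma\le\min\Big\{\frac1{8RJ},\ \frac1{2n},\ \frac{\varepsilon}{2R}\Big\}.$$

A *sweep* consists of one slot for each nonterminal, in decreasing order of level. List the nodes as $1,\dots,n,0$, followed by the nonterminals. For each node $i$ in this order, append the block
$$\text{spare slot }s_i,\qquad\text{a sweep},\qquad\text{head slot }h_i,\qquad\text{a sweep}.$$
The head $h_i$ belongs to node $i$. Each slot inherits the level $\lambda_t$ of its node. Spare slots belong to no node and have level zero.

All EVs have $r=1$, slope $\beta$, and capacity $E=T+1+1/\beta$. We specify each by its stay, its initial headroom $G$, and its demand $L=U$. Each also receives a *base vector* $p^0$, which need not be feasible.

### 3) Splitter EVs

Consider a splitter with interval $[a,b]$. Put $\tau=h_{\rm lo}$, and let $d$ be the slot of its hi node in the sweep following $\tau$. Its EV stays during $[1,d]$. Define
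$$S=\{t<\tau:\lambda_t<\lambda_{\rm mi}\},\qquad M=\{t<\tau:\lambda_t=\lambda_{\rm mi}\},\qquad C=|S|+|M|/2,$$
$$G=C+1/\beta+\gamma a,\qquad L=C+1+\gamma\big(\beta a+(1-\beta)b\big).$$
Its target exceeds the knee by $(1-\beta)\gamma(b-a)\le\varepsilon$.

The base vector equals 1 on $S$ and $1/2$ on $M$, with
$$p^0_\tau=1+\beta\gamma a,\qquad p^0_d=(1-\beta)\gamma b.$$
It vanishes elsewhere and has total $L$. By (C.1), every feasible schedule satisfies
$$
\begin{aligned}
\lambda\cdot(p-p^0)={}&\sum_{t<\tau}(\lambda_t-\lambda_{\rm mi})(p_t-p_t^0)+\sum_{\tau<t<d}(\lambda_t-\lambda_{\rm hi})p_t\\
&+(\lambda_{\rm hi}-\lambda_{\rm lo})\Big[\beta\Big(G-\sum_{t<\tau}p_t\Big)-p_\tau\Big].
\end{aligned}\tag{C.2}
$$
To verify this, note that the linear part of the right side is $\lambda\cdot p-\lambda_{\rm hi}\sum_tp_t$, and that both sides vanish at $p^0$.

Every term on the right is nonnegative. This follows from $0\le p_t\le1$, the decreasing order within a sweep, and (3), respectively. Thus $\lambda\cdot p\ge\lambda\cdot p^0$.

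If equality holds, then $p=p^0$ outside $M\cup\{\tau,d\}$, and the bracket vanishes. Since the total is fixed, there is a number $f$ with
$$\sum_{t\in M}(p_t-p_t^0)=\gamma f,\qquad p_\tau-p_\tau^0=-\beta\gamma f,\qquad p_d-p_d^0=-(1-\beta)\gamma f. \tag{C.3}$$
The constraints $p_\tau\le1$ and $p_d\ge0$ give $a\le f\le b$.

Conversely, take $f\in[a,b]$. Define $p(f)$ by (C.3), placing the whole deviation on $M$ in its last slot. That slot lies in the sweep immediately before $\tau$. The headroom before $\tau$ is $g=1/\beta-\gamma(f-a)$. Since $\gamma(b-a)\le1/4$, we have $3/4\le\beta g\le1$. The schedule is feasible for the following reasons:

- Before a slot of $S$, the headroom is at least $g+1\ge1/\beta$.
- On $M$, the power lies in $[3/8,5/8]$ and the headroom is at least $g$.
- At $\tau$, the power equals $\beta g$.
- At $d$, we have $0\le p_d\le(1-\beta)/4\le\beta(1-\beta)g$, and the headroom is $(1-\beta)g$.

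### 4) Balancing EVs and the station limit

For each nonterminal $i$, add a *balancing EV* that stays throughout, with $G=T+1/\beta$. Its base vector equals 1 on slots of lower level, $1/2$ on the slots of node $i$, and 0 elsewhere. Its demand is the total of this vector. Its taper never binds, and
$$\lambda\cdot(p-p^0)=\sum_t(\lambda_t-\lambda_i)(p_t-p_t^0)\ge0 .$$
Equality holds exactly when it deviates only on the slots of node $i$.

Choose an integer $\bar P$ that exceeds the sum of the base vectors by at least 2 in every slot. Add single-slot EVs with $G=1+1/\beta$ and fixed demands at most 1, so that the total base vector becomes
$$x_t^0=\begin{cases}\bar P,&\lambda_t>0,\\ \bar P-n\gamma,&t=h_0,\\ \bar P-2,&\text{otherwise.}\end{cases}$$
The balancing and single-slot EVs have targets below the knee. The whole station has polynomial size.

### 5) Verification of (8)

Let $x\in X$ and fix a disaggregation. The station limit gives $\lambda\cdot x\le\lambda\cdot x^0$, whereas every EV satisfies $\lambda\cdot p\ge\lambda\cdot p^0$. All these inequalities are therefore equalities. In particular, $x_t=x_t^0$ whenever $\lambda_t>0$, and each splitter EV defines a flow by (C.3).

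Sum $x-x^0$ over the slots of a node $i$. Balancing EVs contribute zero, so the sum is $\gamma N_i$. Hence $N_i=0$ at all nonterminals, and $x_{h_k}-x^0_{h_k}=\gamma N_k$ at the terminals. No EV deviates in a spare slot. By Lemma 1, $x$ has the form (8).

Conversely, take $z\in Z$ and a flow representing it. Give each splitter EV its schedule $p(f)$. In each slot of a nonterminal $i$, let the balancing EV of $i$ cancel the splitter deviations. Each correction has magnitude at most $\gamma RJ\le1/8$, and the corrections sum to $-\gamma N_i=0$. The balancing EV is thus feasible. The resulting aggregate is the point of (8) corresponding to $z$, and it respects $\bar P$. ∎

## Appendix D. Proof of Proposition 4

### 1) A gap for boxes in polytopes

A label cover instance has a bipartite graph with edge set $\mathcal E$, an alphabet $\Sigma$, and a map $\varphi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e=(i,j)$ if $\varphi_e$ sends the label of the left vertex $i$ to the label of $j$.

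We use the following standard consequence of [14], [15]. For every $\zeta>0$, there is a fixed alphabet for which it is NP-hard to distinguish fully satisfiable instances from those in which at most a fraction $\zeta$ of the edges can be satisfied. All left vertices may be assumed to have equal degree.

The next lemma adapts known ideas. Inapproximability of norm maximization over polytopes is studied in [16], and the encoding of labels by Fourier coefficients follows [17]. We include a proof because we need two specified corners to be feasible.

**Lemma 2.** *Fix a rational $\eta\in(0,1)$. For systems (7) with polynomially bounded entries and $\pm(1,\dots,1)\in Z$, it is NP-hard to distinguish $Z=[-1,1]^n$ from the case in which every box in $Z$ has total width at most $4\eta n$.*

*Proof.* Take a label cover instance with $\zeta=\eta^3$. Introduce a coordinate $z_{i,\sigma}$ for each left vertex $i$ and each $\sigma\in\{\pm1\}^\Sigma$. Put
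$$\hat z_i(a)=2^{-|\Sigma|}\sum_\sigma\sigma_a z_{i,\sigma}.$$
Let $Z$ consist of those $z\in[-1,1]^n$ for which there exist $y_{i,a},w_j\in[0,1]$ with
$$|\hat z_i(a)|\le\eta+y_{i,a}\quad\forall i,a,$$
$$\frac1{|\mathcal E|}\sum_{e=(i,j)}\ \sum_{a:\,\varphi_e(a)=b}y_{i,a}\le w_j\quad\forall j,b,\qquad\qquad\sum_jw_j\le\eta .$$
Clearing denominators gives polynomially bounded entries. Constant vectors have $\hat z=0$, so they belong to $Z$.

Suppose a labeling satisfies every edge and gives $i$ the label $a_i$. Apply the second constraint with $b$ the label of $j$, and sum over $j$. By left regularity, the average of $y_{i,a_i}$ is at most $\eta$. The average of $\hat z_i(a_i)$ therefore lies in $[-2\eta,2\eta]$ throughout $Z$. This average is a linear function whose coefficients are all $\pm1/n$. Its range over a box has length equal to the total width divided by $n$. The total width is thus at most $4\eta n$.

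Suppose instead that no labeling satisfies more than a fraction $\eta^3$ of the edges. Fix $z\in[-1,1]^n$. Bessel's inequality gives $\sum_a\hat z_i(a)^2\le1$, so the list $\Lambda_i=\{a:|\hat z_i(a)|>\eta\}$ has at most $\eta^{-2}$ members. Let $y_{i,\cdot}$ be its indicator, which satisfies the first constraint.

Let $w_j$ be the largest left side of the second constraint, attained at $b=b_j$. Label $j$ by $b_j$. Label $i$ uniformly at random from $\Lambda_i$, or arbitrarily if the list is empty. The expected fraction of satisfied edges is at least $\eta^2\sum_jw_j$. Hence $\sum_jw_j\le\eta$, and $z\in Z$. ∎

### 2) The station

Apply Appendix C to the polytope of Lemma 2 with $\eta=\varepsilon/(2\theta)$, and put $W=2n\gamma$. Add the following EVs, each with $G=1+1/\beta$:

- For each $k=1,\dots,n$, a *relay EV* stays during $[s_k,h_k]$ and needs exactly one unit. Its base vector is $1/2$ at both ends of its stay.
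- One *optional EV* stays only in $h_0$, with $L=0$, $U=W$, and base vector zero.

Their tapers never bind, and their targets are below the knee. Include their base vectors in $x^0$.

These EVs satisfy $\lambda\cdot p\ge0=\lambda\cdot p^0$. Equality forces relay $k$ to charge only in $s_k$ and $h_k$. The argument of Appendix C-5 now shows that $X$ consists exactly of the points
$$x^0+\gamma\xi\,\mathbf 1_{h_0}+\sum_{k=1}^n\big[\omega_k\mathbf 1_{s_k}+(\gamma z_k-\omega_k)\mathbf 1_{h_k}\big], \tag{D.1}$$
where
$$z\in Z,\qquad|\omega_k|\le\tfrac12,\qquad-\sum_kz_k\le\xi\le n .$$
Here the optional EV takes $\gamma(\xi+\sum_kz_k)$, and $\xi\le n$ is the station limit in $h_0$.

Set the price to $\theta$ in $s_1,\dots,s_n$ and to 1 elsewhere. Define $\ell$ and $u$ by (D.1) with $\xi=n$ and $\omega_k=\gamma z_k$, using $z=-(1,\dots,1)$ and $z=(1,\dots,1)$, respectively. Both lie in $X$, and their box has value $\theta W$.

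Only the optional EV has a variable total, so every feasible pair of **P1** has total width at most $W$. Thus $(\ell,u)$ is optimal and $F^{\rm two}=\theta W$. All numerical data have polynomially bounded numerators and denominators.

### 3) The two cases

**Case (a): $Z=[-1,1]^n$.** A trajectory in $[\ell,u]$ reveals $z_k$ in slot $s_k$ and is fixed in all other slots. Relay $k$ takes $1/2+\gamma z_k$ in $s_k$ and the rest in $h_k$.

The unique splitter at terminal $k$ must carry $-z_k/\beta$. Its EV first deviates from its base vector in the sweep between $s_k$ and $h_k$, when $z_k$ is already known.

All other splitter EVs follow their base vectors until after $s_n$, and the optional EV also acts after $s_n$. By then all of $z$ is known, so a complete flow representing it can be chosen. This flow agrees with the earlier decisions, because the values $-z_k/\beta$ are forced. Balancing EVs cancel deviations as they occur. Hence $[\ell,u]$ is causally deliverable.

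**Case (b): every box in $Z$ has total width at most $4\eta n$.** Take any box in $X$, and fix all its coordinates other than $s_1,\dots,s_n$. By (D.1),
$$z_k=\big(x_{s_k}+x_{h_k}-x^0_{s_k}-x^0_{h_k}\big)/\gamma$$
then ranges over a box in $Z$. The widths in the slots of price $\theta$ therefore sum to at most $4\eta n\gamma=2\eta W$. Since the total width is at most $W$,
$$F^{\rm box}\le W+2\eta(\theta-1)W\le(1+\varepsilon)W=(1+\varepsilon)F^{\rm two}/\theta .$$

Lemma 2 completes the reduction. ∎
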